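# Shifted Local Methods: Independent Coins and Implicit Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted local methods correct client drift with an old local gradient, which is refreshed when a coin comes up heads. We ask whether it matters that the devices share this coin. For quadratic problems with Hessian dissimilarity $\delta$ and strong convexity $\mu$, we determine the best linear rate attainable with $s$ independent coins: it is $\Theta\big(\sqrt{\delta/\mu}+\delta/(\mu\sqrt s)\big)$ rounds per constant-factor reduction of the error. A shared coin therefore gives no acceleration. Private coins on $n\ge\delta/\mu$ devices give the optimal rate $\sqrt{\delta/\mu}$, although the method has no momentum, server stepsize or proximal term. The analysis extends to variance-reduced local steps, to client sampling and, near the solution, to non-quadratic losses.

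## 1 Introduction

We consider $n$ devices that communicate through a server in order to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

**Shifted local methods.** Local gradient steps drift toward the minimizers of the individual losses. A standard remedy is to shift the local gradient by an old one. Device $i$ keeps a reference point $y_i^r$, and the server keeps $h^r=\frac1n\sum_i\nabla f_i(y_i^r)$. In round $r$, each device starts from $x_i^{r,0}=x^r$ and takes $\tau$ steps
$$x_i^{r,t+1}=x_i^{r,t}-\gamma\big(\nabla f_i(x_i^{r,t})-\nabla f_i(y_i^r)+h^r\big). \tag{2}$$
The results are averaged, and coins $\xi_i^r\sim\mathrm{Be}(q)$ decide which reference points are refreshed:
$$x^{r+1}=\frac1n\sum_{i=1}^n x_i^{r,\tau},\qquad y_i^{r+1}=\begin{cases}x^{r+1},&\xi_i^r=1,\\ y_i^r,&\xi_i^r=0.\end{cases} \tag{3}$$

This is the "Case III" shift of Gorbunov, Hanzely and Richtárik [4, As. 4.2]. We use a fixed local loop and refresh at the newly averaged point.

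**Shared and private coins.** The framework of [4] gives each device its own refresh probability, but its analysis does not depend on the joint law of the coins. Its methods with learned shifts, `SS-Local-SGD` and `S-Local-SVRG`, use one coin for all devices. We show that the joint law can change the communication complexity by a square root.

**Known rates.** Let $\kappa=L/\mu$ and $\kappa_\delta=\delta/\mu$, where $L$ is the smoothness constant and $\delta\le L$ bounds the differences between local Hessians. We omit logarithmic factors in this discussion.

The methods of [4], `SCAFFOLD` [7] and `FedLin` [11] are guaranteed to converge in $\kappa$ rounds, and they are usually classified as non-accelerated [3, 9]. On quadratics, fresh shifts give $\kappa_\delta$ rounds [7]. For convex losses and full participation, a linear dependence on $\delta$ was recently shown to be sharp for `SCAFFOLD` with Option I controls [14].

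`ProxSkip` [9] reaches $\sqrt\kappa$ with a different, dual update of the shift. `5GCS` [5] and `TAMUNA` [3] combine accelerated local training with client sampling. The lower bound under similarity is $\sqrt{\kappa_\delta}$, already for quadratics [1]. It is attained by methods with explicit acceleration and proximal subproblems [6, 8].

**Staleness and momentum.** Mitliagkas et al. [10] observed that random delays in asynchronous SGD act in expectation like heavy-ball momentum [12]. The gradient table of `SAG` has also been compared with momentum [13]. We build on this idea. In our setting, the stale information enters only through shifts that sum to zero, the resulting momentum is a non-symmetric operator, and the second moment decides whether acceleration survives.

### 1.1 Our Contributions

- **The exact value of independent coins.** With $s$ independent coins, the best rate of (2)–(3) on quadratics corresponds to $\Theta(\sqrt{\kappa_\delta}+\kappa_\delta/\sqrt s)$ rounds. The lower bound covers all choices of $\gamma$, $\tau$ and $q$.

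- **Optimal communication without explicit acceleration.** For $n\ge\kappa_\delta$, private coins give $\sqrt{\kappa_\delta}$ rounds. To our knowledge, the best previous guarantee for local methods without explicit acceleration was $\min\{\kappa_\delta,\sqrt\kappa\}$.

- **New rates for known methods.** With private coins and $n\ge\kappa$, `S-Local-SVRG` solves least squares in $\sqrt\kappa$ rounds. Unmodified `SCAFFOLD` (Option I) with cohorts of size $n/\sqrt\kappa$ does the same. At that cohort size, the bounds of [3, 5] are $\kappa^{3/4}$.

Our global results concern quadratics, whereas those of [3, 4, 5, 9] hold for all smooth strongly convex losses. For non-quadratic losses we prove the same rates only locally.

**Table 1.** Communication rounds, without constants and logarithms. $S$ is the cohort size.

| Method | Ref. | Rounds | Setting |
|---|---|---|---|
| `SS-Local-SGD`, exact gradients | [4] | $\kappa$ | strongly convex |
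| Fresh shifts | [7] | $\kappa_\delta$ | quadratic |
| `ProxSkip` | [9] | $\sqrt\kappa$ | strongly convex |
| (2)–(3) with $s$ coins | **NEW, tight** | $\sqrt{\kappa_\delta}+\kappa_\delta/\sqrt s$ | quadratic |
| `S-Local-SVRG`, private coins | **NEW** | $\sqrt\kappa+\kappa/\sqrt n$ | least squares |
| `SCAFFOLD` | [7] | $n/S+\kappa$ | strongly convex |
| `5GCS`, `TAMUNA` | [5, 3] | $n/S+\sqrt{\kappa n/S}$ | strongly convex |
| `SCAFFOLD`, Option I | **NEW** | $n/S+\kappa S/n+\kappa/S$ | quadratic |

**Notation.** For $X\succeq0$ we write $\langle u,v\rangle_X=\bar u^\top Xv$ and $\|u\|_X^2=\langle u,u\rangle_X$, also for complex vectors. The sign $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms.

## 2 Our Framework

We begin with the assumptions on the objective and on the coins.

**Assumption 2.1 (Quadratic losses).** Each $f_i$ is quadratic with Hessian $A_i$. For some $0<\mu\le\delta\le L$ and all $i,j$,
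$$0\preceq A_i\preceq LI,\qquad A:=\frac1n\sum_iA_i\succeq\mu I,\qquad \|A_i-A_j\|\le\delta .$$

The linear terms are arbitrary, and only the average needs to be strongly convex. The value $\delta=L$ is always valid, so fully heterogeneous data are covered.

**Assumption 2.2 ($s$ coins).** The devices are split into $s$ fixed groups of size $n/s$. Each group shares one coin per round. The coins are independent across groups and rounds.

Thus $s=1$ is the shared coin and $s=n$ gives private coins. Let $x^*$ be the minimizer of $f$, and put
$$T=\gamma\tau,\qquad D=1+T\delta,\qquad \rho=\min\{q,T\mu\},\qquad \mathcal R_s=\sqrt{\kappa_\delta}+\frac{\kappa_\delta}{\sqrt s},$$
$$\Phi^r=\|x^r-x^*\|_A^2+\frac1n\sum_i\|y_i^r-x^*\|_{A_i}^2 .$$

**Theorem 2.1.** There are absolute constants $c,c_1,C>0$ with the following property. Let As. 2.1 and 2.2 hold, let $\gamma\le1/L$, and suppose that
$$D\le c\min\{1/q,\;qs\}. \tag{4}$$
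Then, with $\lambda=1+c_1\rho$, the method (2)–(3) satisfies
$$\sum_{r\ge0}\lambda^r\,\mathbb E\Phi^r\le C\rho^{-3}\Phi^0. \tag{5}$$

The analysis in [4] requires $T=O(1/L)$. Condition (4) allows $T$ to be of order $\sqrt s/\delta$, provided that the shifts are refreshed rarely.

**Corollary 2.1.** Let As. 2.1 and 2.2 hold, and let $y_i^0=x^0$. There are parameters $\gamma,\tau,q$, depending only on $L,\mu,\delta,s$, such that for every $\varepsilon\in(0,1/2)$,
$$\mathbb Ef(x^r)-f(x^*)\le\varepsilon\,\big(f(x^0)-f(x^*)\big)$$
after $O(\mathcal R_s\log(\kappa_\delta/\varepsilon))$ rounds and $O(\kappa\log(\kappa_\delta/\varepsilon))$ local steps per device.

No other tuning improves this rate by more than a constant factor.

**Theorem 2.2.** Let As. 2.2 hold, $n\ge2$ and $\kappa_\delta\ge8$. Fix any $\gamma>0$, $\tau\ge1$, $q\in(0,1]$ and $\theta\in(0,1)$. Suppose that on every one-dimensional problem satisfying As. 2.1, the method started with $y_i^0=x^0$ has
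$$\mathbb Ef(x^r)-f(x^*)=O\big((1-\theta)^r\big)\quad\text{as }r\to\infty .$$
Then $1/\theta\ge\mathcal R_s/192$.

## 3 Stale Shifts and Implicit Momentum

We now explain where the acceleration comes from. From here on, we translate the problem so that $x^*=0$. Define
$$Q_i=(I-\gamma A_i)^\tau,\qquad P_i=\gamma\sum_{t<\tau}(I-\gamma A_i)^t,\qquad W_i=I-Q_i=P_iA_i .$$
Let $Q,P,W$ be their averages over $i$, and put $K_i=W_i-PA_i$ and $H=qPA$.

**Lemma 3.1.** On quadratics, for any $\gamma>0$ and all $r\ge0$,
$$x^{r+2}-x^{r+1}=B(x^{r+1}-x^r)-Hx^{r+1}+\nu^r, \tag{6}$$
where $B=(1-q)Q$ and $\nu^r=\frac1n\sum_i(\xi_i^r-q)K_i(x^{r+1}-y_i^r)$.

So the averaged iterates follow a preconditioned heavy-ball method with momentum matrix $B$. The joint law of the coins enters only through the noise $\nu^r$. The first bound in (4) makes the heavy ball stable, and the second keeps the noise small.

The matrices $Q$, $P$ and $A$ need not commute, so (6) does not split into scalar recursions. We work instead in the geometry of
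$$M=P^{-1},\qquad N=M-Q/T .$$

**Lemma 3.2.** Let As. 2.1 hold and $\gamma\le1/L$. Then:

1. $I/T\preceq M\preceq A+I/T\preceq 2A/\rho$, $\;QMQ\preceq Q/T$, and $A/(1+TL)\preceq N\preceq2A$.
2. $A\preceq DM$, $\;\|PAu\|_M^2\le D\|u\|_A^2$, and $\|K_iu\|_M^2\le6D\|u\|_{A_i}^2$.
3. If $u\in\mathbb C^d$, $\|u\|_M=1$, $\ell=\|u\|_N^2$ and $b_0=\langle u,Qu\rangle_M$, then $|b_0|\le1-\ell/2$ and $|1-b_0|\le3\ell/2$.

Part 3 says that the numerical range of $Q$ approaches the unit circle only at the point $1$, and only within a cone. Such operators are known as quasi-sectorial contractions [2]. For $q\le1/5$, it follows that $b=\langle u,Bu\rangle_M$ satisfies
$$|b|\le1-q-\tfrac25\ell,\qquad |1-q-b|\le\tfrac85\ell. \tag{7}$$
This property takes the place of symmetry in the following estimate.

**Lemma 3.3.** In the setting of Lemma 3.2, let $qD\le1/200$. Let $B$ be any real matrix that satisfies (7) for all $u\in\mathbb C^d$ with $\|u\|_M=1$. Suppose that $v_t=u_t-u_{t-1}$ and
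$$v_{t+1}=Bv_t-Hu_t\qquad(t\ge0). \tag{8}$$
Then, for an absolute constant $c_1\in(0,1/2]$ and $\lambda=1+c_1\rho$,
$$\sum_{t\ge0}\lambda^t\Big(q\|v_t\|_M^2+\|v_t\|_N^2+q^2\|u_t\|_A^2\Big)\lesssim\|v_0\|_M^2+q\|u_0\|_A^2+q^2\|u_0\|_M^2 .$$

## 4 Special Cases and Extensions

The same argument applies to two methods with additional randomness.

- **`S-Local-SVRG` with $s$ coins.** Let $f_i=\frac1m\sum_jf_{ij}$, where each $f_{ij}$ is quadratic with Hessian $0\preceq A_{ij}\preceq\mathcal LI$, and $\mathcal L\ge L$. In (2), replace both occurrences of $\nabla f_i$ by $\nabla f_{ij}$. The index $j$ is drawn uniformly and independently for each device and step.

- **`SCAFFOLD` with client sampling.** In each round, a uniformly random cohort of $S$ devices runs (2), and $x^{r+1}$ is the average over the cohort. Its members set $y_i^{r+1}=x^r$, and the other devices keep their reference points. This is Option I of [7] with exact gradients and unit server stepsize. For this method we put $q=S/n$ and $s=n$.

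**Theorem 4.1.** Let As. 2.1 and (4) hold with $\delta=L$. Then (5) holds for `S-Local-SVRG` with $\gamma\le1/\mathcal L$, and for `SCAFFOLD` with $\gamma\le1/L$.

**Corollary 4.1.** Let As. 2.1 hold and $y_i^0=x^0$.

1. If $\min\{n,\kappa\}\ge4/c^2$, then `S-Local-SVRG` with private coins can be tuned to use $\widetilde O(\sqrt\kappa+\kappa/\sqrt n)$ rounds. It then evaluates $\widetilde O(\mathcal L/\mu+m+m\kappa/n)$ component gradients per device in expectation.
2. If $2/c\le S\le cn/2$, then `SCAFFOLD` can be tuned to use $\widetilde O(n/S+\kappa S/n+\kappa/S)$ rounds.

In particular, for $n\ge\kappa$ and $S\approx n/\sqrt\kappa$, `SCAFFOLD` needs $\widetilde O(\sqrt\kappa)$ rounds. Each device takes part in only logarithmically many of them in expectation.

Finally, near the solution the rates extend to non-quadratic losses such as regularized logistic regression.

**Theorem 4.2.** Let the losses be twice continuously differentiable, with $\nabla f(x^*)=0$. Suppose that their second-order Taylor models at $x^*$ and the parameters of the method satisfy the conditions of Theorem 2.1 or 4.1. Fix $\lambda'\in(1,\lambda)$ and $\alpha>0$. If $x^0$ and all $y_i^0$ are close enough to $x^*$, then $\|x^r-x^*\|^2=O(\lambda'^{-r})$ with probability at least $1-\alpha$.

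## 5 Conclusions and Future Work

Stale shifts supply momentum, and independent coins reduce its noise enough to make it usable. On quadratics this trade-off determines the rate up to constants, which we have not optimized. We do not know whether the accelerated rate holds globally for all smooth strongly convex losses. Random loop lengths and time-varying parameters are also outside our analysis.

# Appendix

## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.1

Since $\sum_i\nabla f_i(0)=0$, we have $h^r=\frac1n\sum_iA_iy_i^r$. The direction in (2) is $A_i(x_i^{r,t}-y_i^r)+h^r$, and each local step multiplies it by $I-\gamma A_i$. Hence
$$x_i^{r,\tau}=x^r-P_i\big(A_i(x^r-y_i^r)+h^r\big).$$
Put $e^r=\frac1n\sum_iK_iy_i^r$ and $K=\frac1n\sum_iK_i=I-Q-PA$. Then (3) gives
$$x^{r+1}=Qx^r+e^r,\qquad e^{r+1}=(1-q)e^r+qKx^{r+1}+\nu^r. \tag{9}$$
Eliminating $e^r$ and $e^{r+1}$ yields (6). ∎

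### A.2 Proof of Lemma 3.2

For $X\succeq0$ and $Y\succ0$, we use the equivalence
$$X\preceq tY^{-1}\iff X^{1/2}YX^{1/2}\preceq tI. \tag{10}$$
Both sides state that $\|X^{1/2}Y^{1/2}\|^2\le t$.

**Part 1.** The matrices with a fixed index $i$ commute, and $0\preceq Q_i\preceq P_i/T\preceq I$. Since $P_i^{-1}=A_i+P_i^{-1}Q_i$, we get
$$A_i\preceq P_i^{-1}\preceq A_i+I/T,\qquad \frac{TA_i}{1+TL}\preceq W_i\preceq TA_i .$$
Operator convexity of the inverse gives $M\preceq\frac1n\sum_iP_i^{-1}\preceq A+I/T$. Moreover, $A+I/T\preceq(1+1/(T\mu))A\preceq2A/\rho$.

From $P\preceq TI$ we get $M\succeq I/T$. From $Q\preceq P/T$ and (10) we get $QMQ\preceq Q/T$.

Put $\widetilde A=M-I/T$. Then $0\preceq\widetilde A\preceq A$ and $N=\widetilde A+W/T$, which gives the bounds on $N$.

**Part 2.** For all $i,j$ we have $A_i\preceq A_j+\delta I\preceq DP_j^{-1}$. Apply (10) and average over $j$ to get $A_i^{1/2}PA_i^{1/2}\preceq DI$. Therefore
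$$\|PA_iu\|_M^2\le D\|u\|_{A_i}^2,\qquad A_i\preceq DM .$$
Averaging gives $A\preceq DM$, and (10) then gives $\|PAu\|_M^2\le D\|u\|_A^2$.

Next, $M\preceq A_i+(D/T)I$, $W_iA_iW_i\preceq A_i$ and $W_i^2\preceq TA_i$. Hence $\|W_iu\|_M^2\le(1+D)\|u\|_{A_i}^2$. It follows that
$$\|K_iu\|_M^2\le2(1+2D)\|u\|_{A_i}^2\le6D\|u\|_{A_i}^2 .$$

**Part 3.** By Part 1,
$$|b_0|^2\le\|Qu\|_M^2\le\|u\|_Q^2/T=1-\ell ,$$
so $|b_0|\le1-\ell/2$.

Put $\Delta=P/T-Q$. Then $0\preceq\Delta\preceq W$, $\Delta\preceq P/T$, and
$$M(I-Q)=\widetilde A+\Delta/T+\widetilde A\Delta .$$
Let $g=\|u\|_{\widetilde A}^2$ and $w=\|u\|_W^2/T$, so that $g+w=\ell$. The matrix $\widetilde A$ commutes with $P$, and $\widetilde AP\preceq I$. Hence $\|\widetilde Au\|_\Delta^2\le g/T$. Also $\|u\|_\Delta^2\le Tw$. By the Cauchy–Schwarz inequality,
$$|1-b_0|\le g+w+\sqrt{gw}\le\tfrac32\ell .\qquad∎$$

### A.3 Proof of Lemma 3.3

In this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the $M$-inner product and its norm. In this inner product, $H$ is self-adjoint, $\langle u,Hu\rangle=q\|u\|_A^2$, and the spectrum of $H$ lies in $(0,1/200]$. By (7),
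$$|1-b|\le4(1-|b|)\le4\operatorname{Re}(1-b). \tag{11}$$

**Step 1: stability.** For $|z|\ge1$ and $z\ne1$, let
$$F(z)=zI-B+\frac z{z-1}H .$$
For a unit vector $u$, put $\eta=\langle u,Hu\rangle$ and $\phi=\langle u,F(z)u\rangle=z-b+\eta z/(z-1)$.

Suppose first that $|z-1|\ge1/4$. By (11), $|z-b|\ge1-|b|\ge|1-b|/4$. Hence $|z-1|\le5|z-b|$. Also $|z/(z-1)|\le5$. Thus $|\phi|\ge1/20-5/200=1/40$, and
$$|F(z)^{-1}u|\le40|u|\quad\text{for all }u. \tag{12}$$

Suppose now that $|z-1|\le1/4$. Then (11) gives
$$\operatorname{Re}\big[(1+\bar z)(1-b)\big]\ge2\operatorname{Re}(1-b)-\tfrac14|1-b|\ge\operatorname{Re}(1-b)>0. \tag{13}$$
Consequently,
$$\operatorname{Re}\big[(1+\bar z)\phi\big]=(|z|^2-1)\Big(1+\frac{\eta\operatorname{Re}z}{|z-1|^2}\Big)+\operatorname{Re}\big[(1+\bar z)(1-b)\big]>0 .$$

So $F(z)$ is invertible in both cases. The characteristic matrix polynomial of (8) is $(z-1)F(z)$, and at $z=1$ it equals the invertible matrix $H$. All solutions of (8) therefore decay geometrically.

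**Step 2: velocities.** Let $\mathcal E=|v_0|^2+q\|u_0\|_A^2$. Write (8) as
$$v_{t+1}-v_t+(I-B)v_t+Hu_t=0. \tag{14}$$
Take the inner product with $v_t+v_{t+1}=u_{t+1}-u_{t-1}$ and sum over $t$. This gives
$$\sum_{t\ge0}\langle v_t+v_{t+1},(I-B)v_t\rangle=|v_0|^2+\langle u_0,Hu_{-1}\rangle\le2\mathcal E. \tag{15}$$

The transform $\hat v(z)=\sum_{t\ge0}v_tz^{-t}$ satisfies
$$F(z)\hat v(z)=zv_0-\frac z{z-1}Hu_{-1}.$$
By (12), $|\hat v(z)|^2\lesssim\mathcal E$ on the part of the unit circle where $|z-1|\ge1/4$.

By Parseval's identity, the left side of (15) is the mean over the unit circle of
$$\operatorname{Re}\big[(1+\bar z)\langle\hat v,(I-B)\hat v\rangle\big].$$
Where $|z-1|\le1/4$, this is at least $\operatorname{Re}\langle\hat v,(I-B)\hat v\rangle$ by (13). Elsewhere, both expressions are $O(\mathcal E)$ because $|1-b|\le2$. Applying Parseval's identity again gives $\sum_t\langle v_t,(I-B)v_t\rangle\lesssim\mathcal E$. With (7), we obtain
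$$\sum_{t\ge0}\big(q|v_t|^2+\|v_t\|_N^2\big)\lesssim\mathcal E. \tag{16}$$

**Step 3: positions.** Let $R=(1-q)I-B$. By (7), $|\langle u,Ru\rangle|\le\frac85\|u\|_N^2$ for all complex $u$. Polarization and $N\preceq2A$ give
$$|\langle u,Rv\rangle|\le\tfrac{16}5\|u\|_N\|v\|_N\le5\|u\|_A\|v\|_N .$$
Put $U=\sum_{t\ge0}\|u_t\|_A^2$. Take the inner product of (14) with $u_t$ and sum by parts:
$$qU=\langle u_0,v_0\rangle+\sum_{t\ge1}|v_t|^2-q\sum_{t\ge0}\langle u_t,v_t\rangle-\sum_{t\ge0}\langle u_t,Rv_t\rangle .$$
Since $2\langle u_t,v_t\rangle\ge|u_t|^2-|u_{t-1}|^2$, the third term is at most $q|u_{-1}|^2/2$. Multiplying by $q$ and using (16), we find
$$q^2U\lesssim\mathcal E+q^2|u_0|^2+\sqrt{q^2U\,\mathcal E}.$$
Hence $q^2U\lesssim\mathcal E+q^2|u_0|^2$. Together with (16), this proves the lemma with $\lambda$ replaced by $1$.

**Step 4: weights.** Let $o_t=q|v_t|^2+\|v_t\|_N^2+q^2\|u_t\|_A^2$ and $\Psi_t=\sum_{t'\ge t}o_{t'}$. Apply the unweighted bound from time $t$, and use $q\ge\rho$ and $M\preceq2A/\rho$. This gives $\Psi_t\le C_1o_t/\rho$ for an absolute constant $C_1\ge1$.

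With $c_1=1/(2C_1)$, we get
$$\lambda\Psi_{t+1}\le\Psi_t-o_t+c_1\rho\Psi_t\le\Psi_t-o_t/2 .$$
Multiplying by $\lambda^t$ and summing yields $\sum_t\lambda^to_t\le2\Psi_0$. ∎

## B Missing Proofs for Section 2

### B.1 Proof of Theorem 2.1

Take $c\le1/200$. The hidden constants below do not depend on $c$. Fix a horizon $\bar r$, and put
$$X_r=\mathbb E\|x^r\|_A^2,\qquad Y_r=\frac1n\sum_i\mathbb E\|y_i^r\|_{A_i}^2,$$
$$\mathcal X=\sum_{r\le\bar r}\lambda^rX_r,\qquad\mathcal Y=\sum_{r\le\bar r}\lambda^rY_r,\qquad\mathcal Z=\mathcal X+\mathcal Y<\infty .$$

**Reference points.** We have $Y_{r+1}=(1-q)Y_r+qX_{r+1}$ and $\lambda(1-q)\le1-q/2$. Summation gives
$$\mathcal Y\le2\Phi^0/q+3\mathcal X. \tag{17}$$

**The mean.** The sequence $u_t=\mathbb Ex^{t+1}$ solves (8), with
$$v_0=-PAx^0+\frac1n\sum_iK_i(y_i^0-x^0),\qquad u_0=x^0+v_0 .$$
By Lemma 3.2 and $qD\le1$,
$$\|v_0\|_M^2+q\|u_0\|_A^2+q^2\|u_0\|_M^2\lesssim(D+q^2/\rho)\Phi^0 .$$
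Since $D\le1/q\le1/\rho$, Lemma 3.3 yields
$$\sum_{r\ge0}\lambda^r\|\mathbb Ex^r\|_A^2\lesssim\rho^{-3}\Phi^0. \tag{18}$$

**The noise.** For any vectors $k_1,\dots,k_n$, independence across groups and Jensen's inequality within each group give
$$\mathbb E\Big\|\frac1n\sum_i(\xi_i^r-q)k_i\Big\|_M^2\le\frac qs\cdot\frac1n\sum_i\|k_i\|_M^2. \tag{19}$$
By Lemma 3.2(2), it follows that
$$\mathbb E\|\nu^r\|_M^2\le\frac{12qD}s(X_{r+1}+Y_r).$$

Let the matrices $G_t$ solve (8) with $G_0=I$ and $G_t=0$ for $t<0$. By (6),
$$x^r-\mathbb Ex^r=\sum_{t\ge0}G_{r-2-t}\,\nu^t .$$
Lemma 3.3 with $u_0=v_0=\nu$ gives $\sum_t\lambda^t\|G_t\nu\|_A^2\lesssim q^{-2}\|\nu\|_M^2$. The $\nu^t$ are martingale differences, so the cross terms vanish, and
$$\sum_{r\le\bar r}\lambda^r\,\mathbb E\Big\|\sum_tG_{r-2-t}\nu^t\Big\|_A^2\lesssim q^{-2}\sum_{t<\bar r}\lambda^t\,\mathbb E\|\nu^t\|_M^2\lesssim\frac D{qs}\mathcal Z\le c\mathcal Z. \tag{20}$$

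**Conclusion.** By (17), (18) and (20), we have $\mathcal Z\le C_2(\rho^{-3}\Phi^0+c\mathcal Z)$ for an absolute constant $C_2$. Choose $c\le1/(2C_2)$ and let $\bar r\to\infty$. ∎

### B.2 Proof of Corollary 2.1

Here $\Phi^0=4(f(x^0)-f(x^*))$ and $f(x^r)-f(x^*)\le\Phi^r/2$. Let $k=\min\{\sqrt{\kappa_\delta},\sqrt s\}$, so that $\kappa_\delta/k\le\mathcal R_s$. Given $T$, we take $\tau=\lceil TL\rceil$ and $\gamma=T/\tau$.

If $k\ge2/c$, choose
$$q=1/k,\qquad T=ck/(2\delta).$$
Then (4) holds, and $\rho=T\mu=ck/(2\kappa_\delta)$. The round count follows from (5).

If $k<2/c$, choose $q=1$ and $T=1/(2\delta)$. Then $x^{r+1}=(I-PA)x^r$. The matrix $PA$ is self-adjoint in the $A$-inner product, and by Lemma 3.2 its spectrum lies in $[1/(1+2\kappa_\delta),\,3/2]$. Hence $O(\kappa_\delta\log(1/\varepsilon))$ rounds suffice, and $\kappa_\delta\lesssim\mathcal R_s$ in this case.

In both cases $\tau\lesssim TL$, and the number of rounds is $O((T\mu)^{-1}\log(\kappa_\delta/\varepsilon))$. This gives the count of local steps. ∎

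### B.3 Proof of Theorem 2.2

We use losses $f_i(x)=A_ix^2/2$ and start from $x^0=1$.

**Identical losses.** If all $A_i$ are equal, then $K_i=0$ and $x^r=(1-\gamma A)^{\tau r}$. The choice $A=L$ forces $\gamma<2/L$. The choice $A=\mu$ gives $1-\theta\ge(1-\gamma\mu)^{2\tau}$, and so
$$\theta\le2T\delta/\kappa_\delta. \tag{21}$$
If $T\delta\le48$, the theorem follows because $\mathcal R_s\le2\kappa_\delta$. We therefore assume that $T\delta>48$.

**Two kinds of devices.** Let a fraction $\beta\in[2/\kappa_\delta,1/2]$ of the devices have $A_i=\delta/2$, and let the others have $A_i=0$. Then As. 2.1 holds, and
$$1-\beta\le Q\le1,\qquad PA\ge\beta T\delta/4>1-Q .$$
The value $\beta_0=\lfloor n/2\rfloor/n\in[1/3,1/2]$ is admissible. If $q=1$, it gives $x^r=(1-PA)^r$ with $PA>4$, which diverges. Hence $q<1$.

**First moment.** By (6), $\mathbb Ex^r$ obeys a linear recursion with initial values $1$ and $1-PA$, and with characteristic polynomial
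$$\chi(z)=(z-1)\big(z-(1-q)Q\big)+qPAz .$$
We have $\chi(1-PA)=-PA(1-q)(1-PA-Q)\ne0$, so every root of $\chi$ is present in the solution. Since $(\mathbb Ex^r)^2\le\mathbb E(x^r)^2$, both roots satisfy $|z|^2\le1-\theta$.

In particular $\chi(-1)>0$, which gives $qPA<4$. Also, the product of the roots satisfies $(1-q)Q\le1-\theta$. Using the first fact with $\beta=\beta_0$, we conclude that
$$q<\frac{48}{T\delta},\qquad\theta\le q+\beta\quad\text{for every admissible }\beta. \tag{22}$$

**The case $s>\kappa_\delta/2$.** Take $\beta=\lceil2n/\kappa_\delta\rceil/n\le4/\kappa_\delta$. By (21) and (22),
$$\theta\le\min\Big\{\frac{2T\delta}{\kappa_\delta},\;\frac{48}{T\delta}+\frac4{\kappa_\delta}\Big\}\le\frac{12}{\sqrt{\kappa_\delta}} .$$
The claim follows because $\mathcal R_s\le3\sqrt{\kappa_\delta}$.

**The case $s\le\kappa_\delta/2$.** Put all devices with $A_i\ne0$ in one group. Take $\beta=1/s$ if $s\ge2$, and $\beta=\beta_0$ if $s=1$. The other devices have $K_i=0$. If $y^r$ is the reference point of the chosen group, (9) becomes
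$$x^{r+1}=Qx^r+(1-Q-PA)y^r .$$
Between consecutive refreshes of this group, the iterate is multiplied by an independent copy of
$$Z=1-PA\,(1+Q+\dots+Q^{J-1}),$$
where $J\ge1$ is geometric with parameter $q$. Therefore
$$\sum_{l\ge0}(\mathbb EZ^2)^l\le\sum_{r\ge0}\mathbb E(x^r)^2<\infty ,$$
and so $\mathbb EZ>-1$. Since $\mathbb EZ=1-PA/(1-(1-q)Q)$, we get $PA<2(q+\beta)$. By (22),
$$T\delta<8+24qs<\frac{T\delta}6+\frac{1152\,s}{T\delta}.$$
Hence $T\delta<38\sqrt s$. Now (21) gives $1/\theta\ge\kappa_\delta/(76\sqrt s)\ge\mathcal R_s/152$. ∎

## C Missing Proofs for Section 4

### C.1 Proof of Theorem 4.1

We keep the notation of B.1, now with $D=1+TL$. Let $\hat x_i^r$ be the endpoint of the exact steps (2), and put
$$\hat x^r=\frac1n\sum_i\hat x_i^r,\qquad\zeta^r=x^{r+1}-\hat x^r .$$
For both methods, the $\zeta^r$ are martingale differences and $x^{r+1}=Qx^r+e^r+\zeta^r$.

**The recursion.** For `SCAFFOLD`, $\xi_i^r$ indicates membership in the cohort, and $x^r$ replaces $x^{r+1}$ in $\nu^r$ and in the second equation of (9). For both methods, eliminating $e^r$ gives (6) with the extra term $\zeta^{r+1}-(1-q)\zeta^r$. The matrix $B$ is unchanged for `S-Local-SVRG`, while for `SCAFFOLD` it becomes
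$$B=(1-q)Q-qK=Q-qI+qPA .$$
This matrix also satisfies (7). Indeed, $b=b_0-q+q\|u\|_A^2$ and $q\|u\|_A^2\le qD\ell\le c\ell$. Hence
$$|b|\le(1-q)|b_0|+q|1-b_0|+c\ell\le1-q-(\tfrac12-3c)\ell,\qquad|1-q-b|\le(\tfrac32+c)\ell .$$

Sampling without replacement satisfies (19) with $s=n$. Replacing $X_{r+1}$ by $X_r$ does not affect (17) or (20). So (17), (18) and (20) hold for both methods.

The only new term in $x^r-\mathbb Ex^r$ is
$$\sum_{t\ge0}G'_{r-1-t}\zeta^t,\qquad G'_t=G_t-(1-q)G_{t-1}.$$
We bound the response $G'_t$ and the size of $\zeta^t$ in turn.

**The response.** We claim that for every vector $\zeta$,
$$\sum_{t\ge0}\lambda^t\|G'_t\zeta\|_A^2\lesssim\frac DT\|\zeta\|^2. \tag{23}$$
Both $A$ and $M$ are at most $(D/T)I$, which handles the term $t=0$.

Let $u_t=G_t\zeta$. Then $v_1$ equals $(1-q)Q\zeta-qPA\zeta$ or $Q\zeta-q\zeta$. By Lemma 3.2 and $qD\le1$, we have $\|v_1\|_M^2\lesssim\|\zeta\|^2/T$. It follows that $\|u_1\|\lesssim\|\zeta\|$, and so
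$$q\|u_1\|_A^2+q^2\|u_1\|_M^2\lesssim\|\zeta\|^2/T .$$
Finally, $G'_t\zeta=(1-q)v_t+qu_t$ and $A\preceq DN$. Lemma 3.3, applied from time $1$, proves (23).

**The size of $\zeta^r$.** Define
$$V_r=\frac1n\sum_i\mathbb E\|\hat x_i^r-\hat x^r\|^2,\qquad\widehat Y_r=\frac1n\sum_i\mathbb E\|\hat x_i^r-y_i^r\|_{A_i}^2 .$$
We first show that
$$\mathbb E\|\zeta^r\|^2\le\frac1{qs}\Big(V_r+T\widehat Y_r+2T(X_r+Y_r)\Big). \tag{24}$$
For `SCAFFOLD`, this follows from $\mathbb E\|\zeta^r\|^2\le V_r/S$ and $S=qs$.

For `S-Local-SVRG`, condition on the start of the round and fix a device $i$. Let $d_t$ be its exact local iterate minus $y_i^r$. Let $\epsilon_t$ be its stochastic iterate minus the exact one. Then $\epsilon_0=0$, $\mathbb E\epsilon_t=0$, and
$$\epsilon_{t+1}=(I-\gamma A_i)\epsilon_t-\gamma(A_{ij}-A_i)(d_t+\epsilon_t).$$
We have $(I-\gamma A_i)^2\preceq I-\gamma A_i$, $\;\mathbb E_jA_{ij}^2\preceq\mathcal LA_i$ and $\gamma\mathcal L\le1$. Hence
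$$\mathbb E\|\epsilon_{t+1}\|^2\le\mathbb E\|\epsilon_t\|^2+\gamma\|d_t\|_{A_i}^2 .$$
In an eigenbasis of $A_i$, each coordinate of $d_t$ is monotone in $t$. Thus $\|d_t\|_{A_i}^2\le\|d_0\|_{A_i}^2+\|d_\tau\|_{A_i}^2$. Summing over $t$, and using independence across devices and $n\ge qs$, we obtain (24).

Next, the exact steps are gradient descent on the convex $L$-smooth function
$$\varphi_i(u)=\tfrac12\|u-y_i^r\|_{A_i}^2+\langle h^r,u\rangle .$$
The standard bound for gradient descent with $\gamma\le1/L$ gives
$$\|\hat x_i^r\|^2\le\|x^r\|^2-2T\big(\varphi_i(\hat x_i^r)-\varphi_i(0)\big).$$
Average over $i$ and take expectations, using
$$-2\,\mathbb E\langle h^r,\hat x^r\rangle\le Y_r+\mathbb E\|\hat x^r\|_A^2\le Y_r+X_{r+1},\qquad\mathbb E\|\hat x^r\|^2=\mathbb E\|x^{r+1}\|^2-\mathbb E\|\zeta^r\|^2 .$$
The result is
$$V_r+T\widehat Y_r\le\mathbb E\|\zeta^r\|^2+\mathbb E\|x^r\|^2-\mathbb E\|x^{r+1}\|^2+T(2Y_r+X_{r+1}).$$

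Insert this into (24), and absorb the term $\mathbb E\|\zeta^r\|^2$ using $qs\ge2$. Because $\lambda-1\le T\mu$,
$$\sum_{r<\bar r}\lambda^r\big(\mathbb E\|x^r\|^2-\mathbb E\|x^{r+1}\|^2\big)\le\|x^0\|^2+T\mathcal X .$$
Since $\|x^0\|^2\le T\Phi^0/\rho$, we arrive at
$$\sum_{r<\bar r}\lambda^r\,\mathbb E\|\zeta^r\|^2\lesssim\frac T{qs}\big(\mathcal Z+\Phi^0/\rho\big). \tag{25}$$

**Conclusion.** By (23), (25) and (4), the new term contributes $O(c\mathcal Z+\Phi^0/\rho)$ to $\mathcal X$. Combine the three parts of $x^r$ using $\|u+v+w\|^2\le3(\|u\|^2+\|v\|^2+\|w\|^2)$. We again get $\mathcal Z\lesssim\rho^{-3}\Phi^0+c\mathcal Z$. The proof ends as in B.1, after adjusting the absolute constants $c$ and $C$. ∎

### C.2 Proof of Corollary 4.1

For Part 1, let $k=\min\{\sqrt\kappa,\sqrt n\}$, and choose
$$q=1/k,\qquad T=ck/(2L),\qquad\tau=\lceil T\mathcal L\rceil .$$
Then (4) holds and $1/\rho=O(\kappa/k)$. A round costs each device $2\tau+qm$ component gradients in expectation, which gives the stated count.

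For Part 2, choose $T=\frac c{2L}\min\{n/S,S\}$ and $\tau=\lceil TL\rceil$. Then (4) holds and $1/\rho=O(n/S+\kappa S/n+\kappa/S)$. Computing $h^0$ takes $\lceil n/S\rceil$ further rounds. ∎

### C.3 Proof of Theorem 4.2

Let $\mathbf z=(x,y_1,\dots,y_n)$. One round applies a random map to $\mathbf z$, drawn from a finite set of $C^1$ maps that fix $0$. Their derivatives at $0$ are the rounds of the same method on the Taylor models.

For the Taylor models, define
$$\Lambda(\mathbf z^0)=\sum_{r\ge0}\lambda^r\,\mathbb E\|\mathbf z^r\|^2 .$$
The $x$-part of this sum is finite by (5). The $y$-parts are then finite by the argument for (17), applied with Euclidean norms. So $\Lambda$ is a positive definite quadratic form, and $\mathbb E\Lambda(\mathbf z^1)\le\Lambda(\mathbf z^0)/\lambda$.

The true round differs from its linearization by $o(\|\mathbf z\|)$. Hence it satisfies $\mathbb E\Lambda(\mathbf z^1)\le\Lambda(\mathbf z^0)/\lambda'$ on some sublevel set $\{\Lambda\le\epsilon\}$. The process $\lambda'^r\Lambda(\mathbf z^r)$, stopped when it first exceeds $\epsilon$, is therefore a nonnegative supermartingale. By Ville's inequality, it never exceeds $\epsilon$ with probability at least $1-\Lambda(\mathbf z^0)/\epsilon$. It suffices to start with $\Lambda(\mathbf z^0)\le\alpha\epsilon$. ∎
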